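\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title[An optimal fourth moment theorem for random ratios]
{An optimal fourth moment theorem for random ratios and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exact order of the error in the normal approximation of a ratio $(sF+a)/(1+G)$, where $F$ and $G$ are multiple Wiener--It\^o integrals of orders $q$ and $p$. An explicit combination of moments bounds the total variation distance from above. For small $G$, the same quantity bounds the Kolmogorov distance from below. This lower bound needs no further condition if and only if $p$ is odd or $p>2q$; for the other orders it holds away from one explicit relation between moments. When $p=q$ is even, no fixed finite set of moments determines the rate. These results sharpen a Kolmogorov upper bound of Es-Sebaiy and Alazemi. We apply them to obtain exact rates for three drift estimators of a discretely observed Ornstein--Uhlenbeck process.
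\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the speed at which a quotient of two Gaussian functionals approaches a standard normal variable $\N$. Drift estimators for linear stochastic differential equations are quotients of this kind. An upper bound alone does not say how accurate their normal approximation really is, so we look for bounds that match from both sides.

Without a denominator the answer is known. For a normalized element $F$ of a fixed Wiener chaos, the error has the order of $\max(|\kappa_3(F)|,\kappa_4(F))$. This was proved in \cite{BBNP} for smooth test functions, in \cite{NP15} for total variation, in \cite{ENP} for densities, and in \cite{CCL} for vectors and for the Kolmogorov distance. Edgeworth expansions of every order are available on one chaos \cite{MPS} and on finite sums of chaoses \cite{Man}.

For ratios, the classical lemma of Michel and Pfanzagl \cite{MP} treats the numerator and the denominator separately, which usually loses accuracy. Kim and Park \cite{KP} gave Kolmogorov bounds by Malliavin calculus, and proved them optimal under additional asymptotic hypotheses. Es-Sebaiy and Alazemi \cite{EA} considered
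\begin{equation}\label{QT}
Q_T=\frac{\sigma^{-1}(G_T-\E G_T)+(A_T+a_T)/\sqrt T}{G_T/(\rho\sqrt T)},\qquad G_T-\E G_T=V_T+\frac{R_T}{\sqrt T},
\end{equation}
where $V_T,R_T,A_T$ lie in the $q$th chaos and $a_T\in\mathbb R$. Write $\lambda_T=\E G_T/(\rho\sqrt T)$ and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. Their Theorem 3.1 bounds $d_{Kol}(Q_T,\N)$ by a multiple of
\begin{equation}\label{old}
|\kappa_3(V_T)|+\kappa_4(V_T)+T^{1/4}|\lambda_T-1|+|\Var G_T-\sigma^2|+\frac{\|R_T\|+\|A_T\|+|a_T|}{\sqrt T}.
\end{equation}
(A term $T^{-1/2}$ has to be added here; see Remark \ref{missing}.) For $q=2$, the paper \cite{E} gives a similar upper bound that allows a first chaos component. These two bounds do not detect cancellations between the numerator and the denominator.

Our aim is to find the true order of the error, cancellations included. Let $Q=(sF+a)/(1+G)$, where $F$ has order $q$ and variance one, $G$ has order $p$, and $s>0$. Put
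\[
M=|a-\E[FG]|+|s-1|+|\kappa_3(F)-6\E[FG]|+|\beta|+\kappa_4(F)+\E[G^2],
\]
where $\beta=\E[F^{p/q}G]$ if $p/q\in\{2,3,\dots\}$, and $\beta=0$ otherwise. We prove the following.
\begin{itemize}
\item The bound $d_{TV}(Q,\N)\le CM$ always holds. The bound $d_{Kol}(Q,\N)\ge c\min(M,1)$ holds for all such ratios with small $G$ if and only if $p$ is odd or $p>2q$. For the other orders it can fail only near one explicit relation between moments (Theorem \ref{main}).
\item For the ratio \eqref{QT}, the estimate \eqref{old} holds in total variation, without the factor $T^{1/4}$, and with smaller remainder terms. The exact order is $M$, unless three rescaled parameters accumulate at a single explicit point. This never happens for odd $q$ (Theorem \ref{thmT}).
\item For even $q$, every rate $T^{-j/2}$ occurs for \eqref{QT}, and no fixed number of moments determines the rate (Theorem \ref{fast}).
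\end{itemize}

The proofs start from an Edgeworth expansion for ratios. It combines the spectral idea of \cite{MPS} with truncation and Fourier arguments of the kind used in \cite{TY}. The main work is then to decide when its second order terms can cancel.

Section \ref{prelim} collects the facts we need from Malliavin calculus. Section \ref{mainsec} contains the main results and their proofs. Section \ref{appl} treats a minimum contrast estimator and two maximum likelihood estimators.

\section{Preliminaries}\label{prelim}

The material below can be found in \cite{NP,Nu}. Let $\mathbb W$ be an isonormal Gaussian process over a separable, infinite-dimensional Hilbert space $\HH$, and let $\phi$ be the density of $\N$. The distances $d_{TV}(Y,\N)$ and $d_{Kol}(Y,\N)$ are the suprema of $|\PP(Y\in I)-\PP(\N\in I)|$ over Borel sets $I$ and over half-lines $I$, respectively.

\smallskip\noindent$\bullet$ \textbf{Hermite polynomials and Wiener chaos.} The monic Hermite polynomials $H_k$, with $H_k=0$ for $k<0$, satisfy
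\[
xH_k=H_{k+1}+kH_{k-1},\qquad xH_k'-H_k''=kH_k,\qquad H_k(x+y)=\sum_{l}\binom kl y^lH_{k-l}(x).
\]
We write $\HC_r=I_r(\HH^{\odot r})$ for the $r$th chaos, $J_r$ for the projection on it (zero if $r<0$), and $\PC_d=\bigoplus_{r=0}^d\HC_r$.

\smallskip\noindent$\bullet$ \textbf{Product formula.} For $f\in\HH^{\odot q}$ and $y\in\HH^{\odot r}$,
\begin{gather}
I_q(f)I_r(y)=\sum_{i=0}^{q\wedge r}i!\binom qi\binom ri I_{q+r-2i}(f\widetilde\otimes_iy),\label{prod}\\
\|f\otimes_iy\|^2=\langle f\otimes_{q-i}f,\,y\otimes_{r-i}y\rangle\le\|f\otimes_{q-i}f\|\,\|y\|^2.\label{contr}
\end{gather}

\noindent$\bullet$ \textbf{Malliavin operators.} Let $D$ be the derivative, $\delta$ its adjoint, and $\|\cdot\|_{k,r}$ the norm of the Sobolev space $\mathbb D^{k,r}$. The symmetric operator $L=-\delta D$ equals $-r$ on $\HC_r$. It satisfies
\[
L(YZ)=YLZ+ZLY+2\langle DY,DZ\rangle,\qquad Lg(Y)=g'(Y)LY+g''(Y)\|DY\|_\HH^2 .
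\]

\noindent$\bullet$ \textbf{Hypercontractivity.} For $Y,Z\in\PC_d$ one has $\|Y\|_{k,r}\le C_{d,k,r}\|Y\|$, and hence $\|YZ\|\le C_d\|Y\|\|Z\|$. We use this without further mention. By the Paley--Zygmund inequality, convergence in law within $\PC_d$ implies convergence of all moments.

\smallskip\noindent$\bullet$ \textbf{Fourth cumulant \cite[Lemma 5.2.4]{NP}.} Let $\kappa_k$ denote the $k$th cumulant. For $F=I_q(f)$, with constants depending only on $q$,
\begin{equation}\label{k4}
\kappa_4(F)\asymp\sum_{r=1}^{q-1}\|f\otimes_rf\|^2,\qquad \Var\big(q^{-1}\|DF\|_\HH^2\big)\le\kappa_4(F).
\end{equation}

Here $x\asymp y$ means $cy\le x\le Cy$, and $c,C$ denote positive constants that may vary. Up to and including Theorem \ref{main}, constants in non-asymptotic bounds depend only on the integer parameters, unless stated otherwise. A random variable is $O(\eps)$ if each of its $L^r$ norms, $r<\infty$, is $O(\eps)$. A ratio is set to $0$ where its denominator vanishes.

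\section{Main results}\label{mainsec}

In this section $F\in\HC_q$ with $q\geq1$ and $\|F\|=1$. We write
\[
\kappa_3=\kappa_3(F),\qquad \kappa_4=\kappa_4(F),\qquad U=q^{-1}\|DF\|_\HH^2-1 .
\]
Then $U\in\PC_{2q-2}$ and $\|U\|^2\le\kappa_4\le C$. We begin with three auxiliary results.

\begin{lemma}\label{lem1}
{\rm(a)} For $Y\in\HC_r$ and $k\ge0$,
\begin{equation}\label{rec}
(k-r/q)\,\E[YH_k(F)]=k(k-1)\,\E[YUH_{k-2}(F)].
\end{equation}
Consequently, for $Y\in\PC_d$,
\begin{equation}\label{orth}
\E[YH_k(F)]=\E[F^kJ_{kq}Y]+O(\kappa_4^{1/2}\|Y\|).
\end{equation}
Moreover $\kappa_3=2\E[FU]=O(\kappa_4^{1/2})$, and $\E H_k(F)=O(\kappa_4)$ for $k\ge4$.

{\rm(b)} For $Y\in\PC_d$, integers $j\ge0$ and $K\ge d/q+4j$, and $t\in\mathbb R$,
\[
\Big|\E[Ye^{itF}]-e^{-t^2/2}\sum_{k=0}^K\E[YH_k(F)]\frac{(it)^k}{k!}\Big|\le C\|Y\|\kappa_4^{j/2}|t|^{K+1}.
\]

{\rm(c)} For $Y\in\HC_q$ with $\|Y\|\le1$,
\[
\kappa_4(F+Y)+|\kappa_3(F+Y)-\kappa_3|\le C(\kappa_4+\|Y\|^2).
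\]
\end{lemma}

\begin{proof}
We have $Lg(F)=q[(1+U)g''(F)-Fg'(F)]$. For $Y\in\HC_r$, the symmetry of $L$ gives
\begin{equation}\label{eig}
\E\big[Y\big(Fg'(F)-g''(F)-\tfrac rq g(F)\big)\big]=\E[YUg''(F)].
\end{equation}
The choice $g=H_k$ is \eqref{rec}. Applying \eqref{rec} to each $J_rY$ with $r\ne kq$ yields \eqref{orth}. For $Y=1$ and $k\geq1$ we get $\E H_k(F)=(k-1)\E[UH_{k-2}(F)]$. The rest of (a) follows, since $J_{(k-2)q}U=0$ for $k\ge4$.

For (b), let $e^{-t^2/2}\mathcal R_{Y,K}(t)$ be the difference to be estimated. Then $\mathcal R_{Y,K}$ is the Taylor remainder of order $K$ of $e^{t^2/2}\E[Ye^{itF}]$. For $j=0$ the bound follows from Taylor's formula if $|t|\le1$, and from the triangle inequality if $|t|>1$. Let $j\ge1$ and, by linearity, $Y\in\HC_r$ with $r\le d$. Identity \eqref{eig} with $g(x)=e^{itx}$, together with \eqref{rec}, gives
$t\mathcal R_{Y,K}'-\frac rq\mathcal R_{Y,K}=-t^2\mathcal R_{YU,K-2}$. Since $K+1>r/q$, integration yields
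\[
\mathcal R_{Y,K}(t)=-t^2\int_0^1w^{1-r/q}\,\mathcal R_{YU,K-2}(wt)\,dw .
\]
As $YU\in\PC_{d+2q}$ and $K-2\ge(d+2q)/q+4(j-1)$, induction on $j$ proves (b).

For (c), the bound on $\kappa_4(F+Y)$ follows from \eqref{k4} and the bilinearity of contractions. Also $\kappa_3(F+Y)-\kappa_3=3\E[YH_2(F)]+O(\|Y\|^2)$, and \eqref{orth} applies.
\end{proof}

A ratio need not be integrable. We therefore expand its law using the moments of a polynomial approximation.

\begin{proposition}\label{edge}
Let $d\ge q$ and $m\ge1$. There is $K_0=K_0(q,d,m)$ such that the following holds for each $K\ge K_0$. Let $A,B\in\PC_d$ satisfy $\eps:=\kappa_4^{1/2}+\|A\|+\|B\|\le1$, and put
\[
Q=\frac{F+A}{1+B},\qquad Q^{[m]}=(F+A)\sum_{l=0}^m(-B)^l,\qquad \mu_k^{[m]}=\E H_k(Q^{[m]}).
\]
Then, uniformly over Borel sets $I$,
\begin{equation}\label{exp}
\Big|\PP(Q\in I)-\int_I\phi\sum_{k=0}^K\frac{\mu_k^{[m]}}{k!}H_k\Big|\le C\eps^{m+1}.
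\end{equation}
In particular, with $\Theta=\max_{1\le k\le K}|\mu_k^{[m]}|$,
\begin{equation}\label{two}
c\,\Theta-C\eps^{m+1}\le d_{Kol}(Q,\N)\le d_{TV}(Q,\N)\le C(\Theta+\eps^{m+1}).
\end{equation}
\end{proposition}

\begin{proof}
If $\eps=0$, then $Q=F$ is Gaussian. Assume $\eps>0$. Fix $\zeta\in C_c^\infty(\mathbb R)$ equal to $1/(1+x)$ on $[-\frac12,\frac12]$, and set
\[
W=(A-FB)\zeta(B),\qquad S=F+W .
\]
Every Sobolev norm of $W$ is $O(\eps)$. Also $\PP(S\ne Q)\le\PP(|B|>\frac12)\le C_j\eps^j$ for all $j$, so it suffices to prove \eqref{exp} with $S$ in place of $Q$.

\emph{Step 1: regularity.} Let $u=DF/q$. Then $\langle DS,u\rangle=1+\widetilde U$, where every Sobolev norm of $\widetilde U=U+\langle DW,u\rangle$ is $O(\eps)$. For $Y\in\mathbb D^\infty$ and $g\in C_b^1$,
\begin{equation}\label{ibp}
\E[g'(S)(1+\widetilde U)Y]=\E[g(S)\delta(Yu)],\qquad \delta(Yu)=YF-\langle DY,u\rangle .
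\end{equation}
Take $Y=\zeta(\widetilde U)$. The variable $(1+\widetilde U)Y$ is bounded, and it equals $1$ outside an event of probability $O(\eps^{m+1})$. Applying \eqref{ibp} to translates of $g$ and integrating, we obtain
$|\E g(S+y)-\E g(S)|\le C\|g\|_\infty(|y|+\eps^{m+1})$. Hence, with $h=\eps^{m+1}$ and $\N$ independent of $S$,
\begin{equation}\label{smooth}
d_{TV}(S,S+h\N)\le C\eps^{m+1}.
\end{equation}
For $g(x)=e^{itx}$, \eqref{ibp} reads $\E[Ye^{itS}]=\E[((it)^{-1}\delta(Yu)-\widetilde UY)e^{itS}]$. Iterating $j$ times from $Y=1$ gives
\begin{equation}\label{decay}
|\E e^{itS}|\le C_j(|t|^{-1}+\eps)^j .
\end{equation}

\emph{Step 2: the characteristic function.} Let $Z=Q^{[m+1]}-F$. It lies in a fixed sum of chaoses and is $O(\eps)$. Since $|\zeta(x)-\sum_{l\le m}(-x)^l|\le C|x|^{m+1}$ on $\mathbb R$, we have $W-Z=O(\eps^{m+2})$. Expand $e^{itZ}$ to order $m+1$. Then apply Lemma \ref{lem1}(b) to each $Y=Z^l$, $l\le m+1$, with $j=m+2$ and with $K-l$ in place of $K$. This is allowed if $K_0$ is large, and it gives
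\begin{equation}\label{low}
|\E e^{itS}-\widehat\psi(t)|\le C\eps^{m+2}(1+|t|)^{K+1},\qquad \psi=\phi\sum_{k=0}^K\frac{c_k}{k!}H_k .
\end{equation}
Here $\widehat\psi(t)=\int e^{itx}\psi(x)dx$ and
\[
c_k=\sum_{l\le m+1}\binom kl\E[Z^lH_{k-l}(F)]=\mu_k^{[m+1]}+O(\eps^{m+2})=\mu_k^{[m]}+O(\eps^{m+1}).
\]

\emph{Step 3: inversion.} Let $\phi_h$ be the density of $h\N$, and let $w$ be the density of $S+h\N$ minus $\psi*\phi_h$. Thus $\widehat w(t)=e^{-h^2t^2/2}(\E e^{itS}-\widehat\psi(t))$. Put $\alpha=1/(2K+3)$. For $|t|\le\eps^{-\alpha}$ use \eqref{low}. For larger $|t|$ use \eqref{decay} and the rapid decay of $\widehat\psi$. With $j$ large, Plancherel's identity gives
\[
\int w^2\le C\eps^{2m+3}+C_j\eps^{2\alpha j}/h\le C\eps^{2m+3}.
\]
By the Cauchy--Schwarz inequality, $\int_{|x|\le1/\eps}|w|\le C\eps^{m+1}$. The same bound holds on $|x|>1/\eps$, because $\int|x|^{m+1}|w|\le C$. Together with \eqref{smooth} and $\int|\psi-\psi*\phi_h|\le Ch$, this proves \eqref{exp}.

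Finally, $\sup_z|\int_{-\infty}^zP\phi|$ and $\int|P|\phi$ are norms on the polynomials $P$ of degree at most $K$. Equivalence of norms in finite dimension gives \eqref{two}.
\end{proof}

The next lemma shows that multiplication by $F$ splits, approximately, into an annihilation and a creation operator. For $Y\in\HC_r$ put
\[
\partial Y=J_{r-q}(FY),\qquad \partial^*Y=J_{r+q}(FY),
\]
and extend by linearity. These operators are mutually adjoint, and their norms on each $\PC_d$ are bounded uniformly in $F$. Part (b) plays the role of the $\kappa_4^{5/4}$ estimate in \cite[Proposition 4.3]{BBNP}.

\begin{lemma}\label{ccr}
Let $\omega=\kappa_4^{1/4}$.

{\rm(a)} For $Y,Z\in\PC_d$ and $l\ge0$,
\[
\E[YZH_l(F)]=\sum_{i=0}^l\binom li\E[\partial^iY\,\partial^{l-i}Z]+O(\omega\|Y\|\|Z\|).
\]

{\rm(b)} $\E[\partial U]=\kappa_3/2$ and $\|\partial U-\kappa_3/2\|\le C\omega^3$.
\end{lemma}

\begin{proof}
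Identify a random variable with multiplication by it. Write $\approx$ between two operators whose difference has norm $O(\omega)$ on each $\PC_d$. By \eqref{prod}--\eqref{k4}, $F\approx\partial+\partial^*$. The product rule for $L$ gives the commutator identity $[[L,F],F]=2q(1+U)\approx2q$. On the other hand $[L,\partial]=q\partial$ and $[L,\partial^*]=-q\partial^*$, so
\[
[[L,F],F]\approx q[\partial-\partial^*,\partial+\partial^*]=2q[\partial,\partial^*].
\]
Thus $[\partial,\partial^*]\approx1$, and $\partial(\partial^*)^i\approx(\partial^*)^i\partial+i(\partial^*)^{i-1}$. The operators $\Pi_l=\sum_i\binom li(\partial^*)^i\partial^{l-i}$ therefore satisfy $F\Pi_l\approx\Pi_{l+1}+l\Pi_{l-1}$. By induction $H_l(F)\approx\Pi_l$, which is (a).

For (b), note that $\E[\partial U]=\E[FU]=\kappa_3/2$, and that $\partial U$ has no component of order $q$ or more. Let $Y\in\HC_r$ with $1\le r<q$ and $\|Y\|=1$. Then $FY=\partial^*Y+O(\omega)$, so \eqref{rec} gives
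\[
\E[Y\partial U]=\E[YUF]+O(\omega^3)=\tfrac16(3-r/q)\E[YH_3(F)]+O(\omega^3).
\]
Integration by parts gives $\E[YH_3(F)]=\frac3r\E[ZH_2(F)]$, where
$Z=\langle DY,DF\rangle=\frac12(L+r+q)(FY)$. The operator $L+r+q$ annihilates $\partial^*Y$, so $\|Z\|\le C\omega$. Since $J_{2q}Z=0$, \eqref{orth} yields $\E[ZH_2(F)]=O(\omega^3)$. Hence $\|J_r\partial U\|\le C\omega^3$.
\end{proof}

We now turn to the main theorem. Let $G\in\HC_p$ with $p\ge1$, and let $s>0$ and $a\in\mathbb R$. Put
\[
Q=\frac{sF+a}{1+G},\qquad \nu=\frac pq,\qquad \gamma=\E[FG],\qquad \tau=\E[G^2]-\gamma^2\ge0 .
\]
Let $\beta=\E[F^\nu G]$ if $\nu\in\{2,3,\dots\}$, and $\beta=0$ otherwise. Finally, set
\begin{gather*}
M_1=|a-\gamma|+|s-1|+|\kappa_3-6\gamma|+|\beta|,\qquad M_2=\kappa_4+\E[G^2],\qquad M=M_1+M_2,\\
\mathcal K=\kappa_4+12\tau-12\E[F^2G].
\end{gather*}

\begin{theorem}\label{main}
Fix $p,q\ge1$.

{\rm(i)} There is $C=C(p,q)$ such that $d_{TV}(Q,\N)\le CM$.

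{\rm(ii)} For each $\eta\in(0,1]$ there is $c=c(p,q,\eta)>0$ such that
\[
d_{Kol}(Q,\N)\ge c\min(M,1)
\]
whenever $\E[G^2]\le c$ and
\begin{equation}\label{nonres}
|\mathcal K|\ge\eta\,(\kappa_4+12\tau).
\end{equation}
If $p$ is odd or $p>2q$, then \eqref{nonres} always holds with $\eta=1$.

{\rm(iii)} If $p$ is even and $p\le2q$, there is a sequence of such ratios with $0<M\to0$ and $d_{TV}(Q,\N)=O(M^{3/2})$.
\end{theorem}

\begin{proof}
We use Proposition \ref{edge} with $A=a+(s-1)F$ and $B=G$. Note that
\[
M_2\le\eps^2\le C(M_2+M_1^2).
\]

\emph{Step 1: proof of} (i). We may assume that $M$ is small, so that $\eps\le1$. Since $Q^{[1]}=F+A-FG+O(\eps^2)$,
\[
\mu_k^{[1]}=\E H_k(F)+k\E[AH_{k-1}(F)]-k\E[GH_k(F)]-k(k-1)\E[GH_{k-2}(F)]+O(\eps^2).
\]
Evaluating each term by Lemma \ref{lem1}(a), we obtain from \eqref{exp}
\begin{equation}\label{one}
\sup_I\Big|\PP(Q\in I)-\int_I(1+\Psi)\phi\Big|\le C(M_2+M_1^2),
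\end{equation}
where
\[
\Psi=(a-\gamma)H_1+(s-1)H_2+\frac{\kappa_3-6\gamma}6H_3-\frac\beta{\nu!}(H_{\nu+2}+\nu H_\nu).
\]
The last term is present only if $\nu\in\{2,3,\dots\}$. The polynomials appearing here are linearly independent, so any fixed norm of $\Psi$ is comparable to $M_1$. This proves (i), and also
\begin{equation}\label{M1}
M_1\le C\big(d_{Kol}(Q,\N)+M_2+M_1^2\big).
\end{equation}

\emph{Step 2: reduction of} (ii). Consider a sequence of ratios, with the index omitted, such that $M>0$, $\E[G^2]\to0$ and $d_{Kol}(Q,\N)=o(\min(M,1))$. We claim that
\begin{equation}\label{claim}
M\to0,\qquad M_1=O(M_2),\qquad \mathcal K=o(M_2).
\end{equation}
If (ii) were false, there would be such a sequence satisfying \eqref{nonres}. From $6|\gamma|\le|\kappa_3|+M_1$ and \eqref{claim} we would get $\gamma^2\le C\kappa_4+O(M_2^2)$. Hence $0<M_2=\kappa_4+\tau+\gamma^2\le C(\kappa_4+12\tau)$ eventually, and \eqref{nonres} would contradict \eqref{claim}. The last assertion of (ii) holds because $F^2$ has components only in the even chaoses of order at most $2q$. So it remains to prove \eqref{claim}.

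By Slutsky's lemma, $sF+a\to\N$ in law. Moments converge, so $a\to0$, $s\to1$ and $\kappa_4\to0$. Thus $M\to0$, and \eqref{M1} gives $M_1=O(M_2)$. In particular $\eps^2\asymp M_2\asymp M$. Now \eqref{two} with $m=2$ gives
\begin{equation}\label{vanish}
\mu_k^{[2]}=o(\eps^2)\qquad\text{for every }k\ge1 .
\end{equation}

\emph{Step 3: the second order terms.} Put $b_k=\E[GH_k(F)]$ and $g_k=\E[G^2H_k(F)]$. Since $\beta=O(\eps^2)$, \eqref{orth} shows that $b_k=O(\eps^2)$ for $k\ge2$. Since $\partial^iG\in\HC_{p-iq}$, Lemma \ref{ccr}(a) gives
\begin{equation}\label{gk}
g_{2i}=\binom{2i}i\|\partial^iG\|^2+o(\eps^2).
\end{equation}
Next,
\[
Q^{[2]}=F+(\gamma-FG)(1-G)+(a-\gamma)+(s-1)F+O(\eps^3).
\]
Let $k\ge4$. The terms $a-\gamma$ and $(s-1)F$ contribute $O(\eps^3)$ to $\mu_k^{[2]}$, because $\E H_l(F)=O(\eps)$ for $l\ge1$. Therefore
\begin{align*}
\mu_k^{[2]}={}&\E H_k(F)+k\E[(\gamma-FG)(1-G)H_{k-1}(F)]\\
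&+\binom k2\E[(\gamma-FG)^2H_{k-2}(F)]+O(\eps^3).
\end{align*}
The terms containing $\gamma$ add up to
\[
\gamma\Big(k\E H_{k-1}(F)-k^2b_{k-1}-k(k-1)(k-2)b_{k-3}+\binom k2\gamma\,\E H_{k-2}(F)\Big).
\]
For $k\ge5$ every term in the bracket is $O(\eps^2)$. For $k=4$ the bracket is $4(\kappa_3-6\gamma)-16b_3=O(\eps^2)$. So these terms are negligible. We expand the others by the recurrence for $H_k$ and use \eqref{vanish}. For $k\ge4$ this gives
\begin{equation}\label{system}
\begin{split}
kb_k+k(k-1)b_{k-2}={}&\E H_k(F)+\binom{k+1}2g_k\\
&+\binom k2\big[(2k-1)g_{k-2}+(k-2)(k-3)g_{k-4}\big]+o(\eps^2).
\end{split}
\end{equation}
As $b_2=\E[F^2G]$ and $g_0=\tau+\gamma^2$, the case $k=4$ reads
\begin{equation}\label{K}
\mathcal K=4b_4-10g_4-42g_2-12\gamma^2+o(\eps^2).
\end{equation}

\emph{Step 4: the case $p=q$.} Here $\partial G=\gamma$ and $\partial^2G=\partial^2U=0$. By \eqref{gk}, $g_2=2\gamma^2+o(\eps^2)$ and $g_4=o(\eps^2)$. By \eqref{rec} and Lemma \ref{ccr},
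\[
b_4=4\E[GUH_2(F)]=4\gamma\kappa_3+o(\eps^2)=24\gamma^2+o(\eps^2).
\]
Since $96-84-12=0$, \eqref{K} gives $\mathcal K=o(\eps^2)$.

\emph{Step 5: the case $p\ne q$.} Here $\gamma=0$, so $\kappa_3=O(\eps^2)$. Lemma \ref{ccr} gives $\|\partial U\|=o(\eps)$, and then
\begin{equation}\label{YU}
\E[YUH_l(F)]=\E[U\partial^lY]+o(\eps)\|Y\|,\qquad Y\in\PC_d .
\end{equation}
Let $k\ge5$. By two applications of \eqref{rec}, $\E H_k(F)$ is a fixed linear combination of the numbers $\E[(J_rU)UH_{k-4}(F)]$, $r\le2q-2$. Since $\partial J_rU=J_{r-q}\partial U$, \eqref{YU} yields $\E H_k(F)=o(\eps^2)$.

It suffices to argue along subsequences on which $b_k/\eps^2\to\bar b_k$ for all $k\ge2$ and $g_k/\eps^2\to\bar g_k$ for all $k\geq0$. By \eqref{gk}, $\bar g_{2i}\ge0$, with equality if $iq>p$. Let $j\ge0$ be the least integer such that $\bar g_{2i}=0$ for all $i>j$. By \eqref{rec}, \eqref{YU} and \eqref{gk},
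\begin{equation}\label{bzero}
\bar b_k=0\qquad\text{if }k>j+2\text{ and }k\ne\nu .
\end{equation}
If $\nu$ is an even integer with $\nu\ge2j+4$, then \eqref{system} for $k=\nu+2$ shows that $\bar b_\nu=0$ as well. Thus, in all cases, $\bar b_k=0$ for every even $k\ge2j+4$.

Suppose that $j\ge1$, and let $l=2j+2$. Then \eqref{system} for $k=l+2$ gives
\[
\bar b_l=\binom l2\bar g_{l-2}>0 .
\]
As $l>j+2$, \eqref{bzero} forces $l=\nu$. Then $G\in\HC_{lq}$ is orthogonal to $H_{l-2}(F)$, so $\bar b_{l-2}=0$. Now use \eqref{system} for $k=l$, recalling that $\E H_4(F)=\kappa_4\ge0$. We get
\[
l\binom l2\bar g_{l-2}\ge(2l-1)\binom l2\bar g_{l-2},
\]
which is impossible. Hence $j=0$ and $\bar b_4=\bar g_2=\bar g_4=0$. By \eqref{K}, $\mathcal K=o(\eps^2)$. This proves \eqref{claim}, and so (ii).

\emph{Step 6: proof of} (iii). By a \emph{block of order $r$} we mean a variable
\[
X=(N\,r!)^{-1/2}\sum_{i=1}^NH_r(\mathbb W(e_i))\in\HC_r,
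\]
where the $e_i$ are orthonormal. Different blocks are built on mutually orthogonal vectors. As $N\to\infty$, the moments of $X$ tend to those of $\N$, and $\|J_{2r}(X^2)-(X^2-1)\|\to0$ by \eqref{orth}.

We construct ratios depending on a small parameter $t$, with $M\asymp t^2$ and $\mu_k^{[2]}=O(t^3)$ for $1\le k\le K$. By \eqref{two} this proves (iii). These quantities are continuous functions of finitely many joint moments of $(F,G)$, and $N$ may be chosen after $t$. So it suffices to compute them in the limit $N\to\infty$, where the blocks are independent standard Gaussian variables.

Let $p=2r<2q$ and $t=l^{-1/2}$ with $l\in\mathbb N$. Take blocks $X_i$ of order $r$ and $Y_i$ of order $q-r$, and set
\[
F=t\sum_{i=1}^lX_iY_i,\qquad G=\frac{t^2}2\sum_{i=1}^lJ_p(X_i^2),\qquad a=0,\qquad s=1+\frac{t^2}4 .
\]
In the limit, $F$ is conditionally centered Gaussian given the $X_i$, with variance $1+2G$. Hence $\gamma=\kappa_3=0$, $\E[G^2]=t^2/2$, $\kappa_4=6t^2$ and $M\asymp t^2$. The conditional variance of $Q^{[2]}$ is
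\[
v=s^2(1+2G)(1-G+G^2)^2=1+t^2/2-G^2+O(t^3).
\]
So $\mu_k^{[2]}=0$ for odd $k$, and $\mu_{2k}^{[2]}=(2k-1)!!\,\E(v-1)^k=O(t^3)$ for $k\ge1$.

Let $p=2q$. Take blocks $X$ of order $q$ and $Y$ of order $2q$, and set
\[
F=X,\qquad G=tY+\tfrac12t^2J_p(X^2),\qquad a=0,\qquad s=1-\tfrac12t^2 .
\]
In the limit $M\asymp t^2$ and $Q^{[2]}=X-tXY+t^2(XY^2-X^3/2)+O(t^3)$. For a polynomial $g$ we obtain
\[
\E g(Q^{[2]})-\E g(X)=\tfrac12t^2\,\E[(2X-X^3)g'(X)+X^2g''(X)]+O(t^3).
\]
The expectation on the right vanishes by Gaussian integration by parts. This completes the proof.
\end{proof}

We next return to the ratio $Q_T$ in \eqref{QT}, under the hypotheses of \cite{EA}. Limits are taken as $T\to\infty$, and constants may depend on the families considered.

\smallskip\noindent\textbf{Assumption $(\mathcal A_1)$.} $\rho,\sigma>0$, $\lambda_T\to1$, $\Var G_T\to\sigma^2$, $V_T,R_T\in\HC_q$ and $\|R_T\|=o(\sqrt T)$.

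\noindent\textbf{Assumption $(\mathcal A_2)$.} $A_T\in\HC_q$, $a_T\in\mathbb R$ and $\|A_T\|+|a_T|=o(\sqrt T)$.

\smallskip Put $Y_T=\sigma^{-1}(G_T-\E G_T)+A_T/\sqrt T$. For large $T$, the ratio $Q_T$ has the form treated in Theorem \ref{main}, with $p=q$ and
\[
F=F_T=\frac{Y_T}{\|Y_T\|},\qquad s=\frac{\|Y_T\|}{\lambda_T},\qquad a=\frac{a_T}{\lambda_T\sqrt T},\qquad G=\frac{G_T}{\E G_T}-1 .
\]
Let $M(T)$ be the corresponding value of $M$.

\begin{theorem}\label{thmT}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$.

{\rm(i)} For all $T>0$,
\begin{align*}
d_{TV}(Q_T,\N)\le C\Big(&|\kappa_3(V_T)|+\kappa_4(V_T)+|\lambda_T-1|+|\Var G_T-\sigma^2|\\
&+\frac{1+|a_T|+|\E[A_TG_T]|}{\sqrt T}+\frac{\|R_T\|^2+\|A_T\|^2}T\Big).
\end{align*}

{\rm(ii)} Suppose that $(\sigma/\rho,\,6\sigma/\rho,\,72\sigma^2/\rho^2)$ is not a limit point of
\[
\big(a_T,\ \sqrt T\kappa_3(F_T),\ T\kappa_4(F_T)\big).
\]
Then $d_{Kol}(Q_T,\N)\asymp d_{TV}(Q_T,\N)\asymp M(T)$ for large $T$. If $q$ is odd, the hypothesis always holds, and
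\[
M(T)\asymp\kappa_4(F_T)+\big|\|Y_T\|-\lambda_T\big|+\frac{1+|a_T|}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
The assumptions give $\|Y_T\|\to1$ and $\|\sqrt TG-(\sigma/\rho)F_T\|\to0$. Hence $\sqrt T\gamma\to\sigma/\rho$ and $T\tau\to0$. For large $T$, therefore,
\[
M(T)\le C\Big(|\kappa_3(Y_T)|+\kappa_4(Y_T)+|\lambda_T-1|+\big|\|Y_T\|^2-1\big|+\frac{1+|a_T|}{\sqrt T}\Big).
\]
We have $\|Y_T\|^2=\sigma^{-2}\Var G_T+2\E[A_TG_T]/(\sigma\sqrt T)+\|A_T\|^2/T$. Since $\sigma Y_T=V_T+(R_T+\sigma A_T)/\sqrt T$ and $\|V_T\|\to\sigma$, Lemma \ref{lem1}(c) applied to $V_T/\|V_T\|$ bounds the two cumulants of $Y_T$. Theorem \ref{main}(i) now gives (i) for large $T$. For bounded $T$ the term $T^{-1/2}$ makes (i) trivial.

The upper bound in (ii) is Theorem \ref{main}(i). For large $T$, $M(T)$ is positive and bounded. If the lower bound fails, then \eqref{claim} holds along some sequence $T\to\infty$. By \eqref{orth} applied to $G-\gamma F$,
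\[
\E[F^2G]=\gamma\kappa_3+O(\sqrt{\kappa_4\tau})=6\gamma^2+o(M_2).
\]
So $\mathcal K=o(M_2)$ becomes $\kappa_4-72\gamma^2=o(\kappa_4+1/T)$, and $T\kappa_4\to72\sigma^2/\rho^2$. Then $M_1=O(1/T)$, which gives $\sqrt T\kappa_3\to6\sigma/\rho$ and $a_T\to\sigma/\rho$. This contradicts the hypothesis. For odd $q$ we have $\kappa_3(F_T)=0$, and the last assertion follows.
\end{proof}

\begin{remark}\label{missing}
The term $T^{-1/2}$ cannot be omitted, either in (i) or in \eqref{old}. Take $q=1$, $\rho=\sigma=1$, $G_T=\sqrt T+\N$ and $R_T=A_T=a_T=0$. Then \eqref{old} vanishes, while $d_{Kol}(Q_T,\N)\asymp T^{-1/2}$ by (ii). The rates in the applications of \cite{EA} already contain this term. Once it is added, \eqref{old} follows from (i), since $|\E[A_TG_T]|\le C\|A_T\|$ for large $T$.
\end{remark}

For even $q$ the exceptional point in Theorem \ref{thmT} is attained, and the cancellation can be continued to any order.

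\begin{theorem}\label{fast}
Let $q$ be even and let $1\le j\le m$ be integers. There are two families $G_T$ and $G_T'$ satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$, with $\rho=\sigma=1$, $R_T=A_T=0$ and the same $a_T\to1$, whose first $j+1$ moments coincide and whose ratios satisfy, for large $T$,
\[
d_{TV}(Q_T,\N)\le CT^{-(m+1)/2},\qquad d_{Kol}(Q_T',\N)\asymp d_{TV}(Q_T',\N)\asymp T^{-j/2}.
\]
Hence no function of a fixed finite set of joint moments of the numerator and the denominator gives the order of either distance for all ratios \eqref{QT}.
\end{theorem}

\begin{proof}
Let $t=T^{-1/2}$. Fix $K\ge\max(K_0(q,q,m),m+2)$ and put $\ell=K(m+1)$. The map $x\mapsto x/(1+tx)$ is the inverse of $x\mapsto x/(1-tx)$. We therefore look for an element of $\HC_q$ that imitates, after a shift,
\[
Z=\sum_{i=0}^\ell t^i\N^{i+1}.
\]

\emph{Step 1: cumulants of $Z$.} Let $2\le k\le\ell$. By Wick's formula, the joint cumulant of $\N^{i_1+1},\dots,\N^{i_k+1}$ counts the connected pairings of the legs of $k$ vertices with degrees $i_1+1,\dots,i_k+1$. Connectedness requires $\sum i_l\ge k-2$, with equality exactly for trees. In that case there are $(k-2)!/\prod i_l!$ labelled trees, and each arises from $\prod(i_l+1)!$ pairings. The sum of $\prod(i_l+1)$ over $\sum i_l=k-2$ is the coefficient of $x^{k-2}$ in $(1-x)^{-2k}$, namely $\binom{3k-3}{k-2}$. Hence
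\[
\kappa_k(Z)=(k-1)!\,t^{k-2}\big(\mathsf C_{k-1}+O(t)\big),\qquad \mathsf C_n=\frac1{2n+1}\binom{3n}n .
\]
The Fuss--Catalan numbers $\mathsf C_n$ are known to form a moment sequence \cite{PZ}. Indeed, in terms of rising factorials,
\[
\mathsf C_n=\Big(\frac{27}4\Big)^n\frac{(1/3)_n(2/3)_n}{(1)_n(3/2)_n}.
\]
This is the $n$th moment of $\frac{27}4$ times a product of independent $\mathrm{Beta}(\frac13,\frac23)$ and $\mathrm{Beta}(\frac23,\frac56)$ variables. Gaussian quadrature for this law gives distinct nodes $y_1,\dots,y_{\ell-1}>0$ and weights $w_l>0$ with $\sum_lw_ly_l^{k-1}=\mathsf C_{k-1}$ for $2\le k\le\ell$.

\emph{Step 2: matching the cumulants.} Let $\chi=J_q(X^2)$, where $X$ is a block of order $q/2$ with $N=\lceil1/t\rceil$. Then $\kappa_k(\chi)\to2^{k-1}(k-1)!$ as $t\to0$. Put $n_l=\lceil2w_l/(y_lt^2)\rceil$ and
\[
V=\frac t2\sum_{l=1}^{\ell-1}x_l\sum_{i=1}^{n_l}\chi_{l,i}\in\HC_q,
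\]
where the $\chi_{l,i}$ are copies of $\chi$ built from different blocks. We want to choose the real numbers $x_l$ so that
\begin{equation}\label{match}
\kappa_k(V)=\kappa_k(Z)+(k-1)!\,\eta\,t^j\mathbf 1_{\{k=j+2\}},\qquad 2\le k\le\ell .
\end{equation}
After division by $(k-1)!\,t^{k-2}$, these equations read
\[
\frac{\kappa_k(\chi)}{2^{k-1}(k-1)!}\sum_l\frac{t^2n_l}2x_l^k=\mathsf C_{k-1}+O(t)+\eta\mathbf 1_{\{k=j+2\}}.
\]
As $t,\eta\to0$, the coefficients and the right-hand sides tend to those of the system $\sum_l(w_l/y_l)x_l^k=\mathsf C_{k-1}$. This system is solved by $x=y$. Its Jacobian there is $(kw_ly_l^{k-2})_{k,l}$, a rescaled Vandermonde matrix, and so is invertible. Apply the implicit function theorem, with the coefficients and the right-hand sides as parameters. It solves \eqref{match} for all small $t$, both for $\eta=0$ and for a fixed small $\eta>0$.

\emph{Step 3: the ratios.} Put $\Xi=V+\E Z$ and $a_T=\E Z/t$, so that $a_T\to1$. Let $G_T$ and $G_T'$ be $\sqrt T+\Xi$ for $\eta=0$ and $\eta>0$, respectively. The assumptions hold, and the ratio \eqref{QT} equals $\Xi/(1+t\Xi)$. Apply Proposition \ref{edge} with $F=V/\|V\|$, $A=\Xi-F$ and $B=t\Xi$. Then $\eps=O(t)$ by \eqref{match}, and
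\[
Q^{[m]}=P(\Xi),\qquad P(x)=\sum_{i=0}^m(-t)^ix^{i+1}.
\]
The two series being inverse to each other, $P(Z)=\N+O(t^{m+1})$. Hence $\E H_k(P(Z))=O(t^{m+1})$ for $1\le k\le K$. The polynomials $H_k\circ P$ have degree at most $\ell$.

If $\eta=0$, then $\Xi$ and $Z$ share their first $\ell$ moments, so $\Theta=O(t^{m+1})$. If $\eta>0$, then $\E\Xi^i-\E Z^i$ vanishes for $i\le j+1$, equals $(j+1)!\,\eta t^j$ for $i=j+2$, and is $O(t^j)$ for all $i\le\ell$. The coefficients of $H_k\circ P-H_k$ are $O(t)$. Thus $\Theta=O(t^j)$ and $\mu_{j+2}^{[m]}=(j+1)!\,\eta t^j+O(t^{j+1})$. In both cases \eqref{two} gives the result.
\end{proof}

\begin{remark}
Our lower bounds require the leading part of the numerator to lie in a single chaos, so they do not cover the mixed numerators of \cite{E}. For even $p\le2q$ with $p\ne q$, we also leave open whether finitely many further moments determine the rate when \eqref{nonres} fails.
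\end{remark}

\section{Applications}\label{appl}

We illustrate the results on the estimators studied in \cite{EA}. Let
\[
dX_t=-\theta X_t\,dt+dW_t,\qquad X_0=0,\qquad\theta>0,
\]
where $W$ is a Brownian motion. The process is observed at the times $t_i=i\Delta$, $0\le i\le n$. We assume that $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. All statements are for large $n$, and constants may depend on $\theta$.

Put $\varrho=e^{-\theta\Delta}$. Then $X_{t_i}=\varrho X_{t_{i-1}}+\xi_i$, where the $\xi_i$ are independent centered Gaussian variables of variance $(1-\varrho^2)/(2\theta)$. For such autoregressions with a fixed step, Edgeworth expansions are classical; see \cite{Ph}. Define
\[
S_n=\Delta\sum_{i=1}^nX_{t_{i-1}}^2,\qquad \Lambda_n=\sum_{i=1}^nX_{t_{i-1}}\xi_i,\qquad h=\sqrt{\frac2{\theta T}} .
\]

\begin{lemma}\label{OU}
We have
\begin{gather*}
\E S_n=\frac T{2\theta}-\frac1{4\theta^2}+o(1),\qquad \Var S_n=\frac{T\Delta}{2\theta^2}\coth(\theta\Delta)+O(1),\\
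\kappa_3(S_n)\sim\frac{3T}{2\theta^5},\qquad \kappa_4(S_n)=O(T),\qquad \operatorname{Cov}(S_n,X_T^2)=O(1),\\
\E\Lambda_n^2=\frac T{2\theta}+O(1+T\Delta),\qquad \Var(\Lambda_n-\theta S_n)=O(1+T\Delta).
\end{gather*}
\end{lemma}

\begin{proof}
Let $c_{ij}=\E[X_{t_i}X_{t_j}]=(\varrho^{|i-j|}-\varrho^{i+j})/(2\theta)$. Summing geometric series gives the statements on $\E S_n$ and on $\operatorname{Cov}(S_n,X_T^2)=2\Delta\sum_{i<n}c_{in}^2$.

For $k\ge2$, $\kappa_k(S_n)=2^{k-1}(k-1)!\operatorname{tr}\Gamma^k$, where $\Gamma=(\Delta c_{ij})_{0\le i,j<n}$. This matrix is a Toeplitz matrix with bounded row sums, minus a nonnegative rank one matrix with bounded trace. Dropping the rank one part changes $\operatorname{tr}\Gamma^k$ by $O(1)$. Hence
\[
\Var S_n=\frac{\Delta^2}{2\theta^2}\sum_{|i|<n}(n-|i|)\varrho^{2|i|}+O(1),
\]
which gives the stated formula. By convergence of Riemann sums,
\[
\frac{\kappa_3(S_n)}T\longrightarrow\theta^{-3}\iint_{\mathbb R^2}e^{-\theta(|x|+|y|+|x-y|)}\,dx\,dy=\frac3{2\theta^5}.
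\]
The operator norm of $\Gamma$ is bounded, so $\operatorname{tr}\Gamma^4\le C\operatorname{tr}\Gamma^2=O(T)$.

Finally $\E\Lambda_n^2=\E[\xi_1^2]\,\E S_n/\Delta$. Squaring the recursion and summing over $i$ gives
\[
\Lambda_n=\frac{\sinh(\theta\Delta)}\Delta S_n+\frac1{2\varrho}\Big(X_T^2-\sum_{i=1}^n\xi_i^2\Big).
\]
Since $\Var\sum_i\xi_i^2=O(T\Delta)$, the last estimate follows.
\end{proof}

Each normalized error below has the form $Y/(hS)$ with $Y,S\in\HC_0\oplus\HC_2$, where
\[
\|S-S_n\|=O(1),\qquad \Var(Y-S_n)=O(T\eta_n),\qquad 1/T\le\eta_n\to0 .
\]
This is a ratio as in Theorem \ref{main}, with $F$ the standardized version of $Y$ and $G=S/\E S-1$. The other parameters satisfy
\[
a=\theta^2h\,\E Y\,(1+O(1/T)),\qquad s^2=\frac{2\theta^3}T\Var Y+O(1/T).
\]
Lemmas \ref{OU} and \ref{lem1}(c) give $\gamma=h+o(h)$, $\kappa_3(F)=3h+o(h)+O(\eta_n)$ and $M_2=O(\eta_n)$. Put $r_n=h+|a|+|s-1|$. If $r_n\to0$ and $\eta_n=o(r_n)$, then \eqref{one} becomes
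\begin{equation}\label{OUexp}
\sup_I\Big|\PP\Big(\frac Y{hS}\in I\Big)-\int_I\Big(1+(a-h)H_1+(s-1)H_2-\frac h2H_3\Big)\phi\Big|=o(r_n).
\end{equation}
In that case both the Kolmogorov and the total variation distance to $\N$ have exact order $r_n$.

\subsection{Approximate minimum contrast estimator}

Let
\[
\widetilde\theta_n=\Big(\frac2n\sum_{i=1}^nX_{t_i}^2\Big)^{-1},\qquad \widetilde Q_n=\sqrt{\frac T{2\theta}}\,(\theta-\widetilde\theta_n).
\]
The upper bound $C(T^{-1/2}+\Delta^2)$ was obtained for the Wasserstein distance in \cite{EAA} and for the Kolmogorov distance in \cite{EA}. See \cite{EC} for upper bounds for other Gaussian processes observed at high frequency. The next result shows that both terms are needed.

\begin{theorem}
We have $d_{Kol}(\widetilde Q_n,\N)\asymp d_{TV}(\widetilde Q_n,\N)\asymp T^{-1/2}+\Delta^2$. If $\sqrt T\Delta^2\to0$, then
\[
\sqrt T\,d_{Kol}(\widetilde Q_n,\N)\longrightarrow\frac{e^{-1/4}}{\sqrt{\pi\theta}} .
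\]
\end{theorem}

\begin{proof}
Here $S=S_n+\Delta X_T^2$, $Y=S-T/(2\theta)$ and $\eta_n=1/T$. Lemma \ref{OU} gives $a=-h/4+o(h)$ and
\begin{equation}\label{s}
s-1=\theta^2\Delta^2/6+O(\Delta^4+1/T).
\end{equation}
So $r_n\asymp h+\Delta^2$, and \eqref{OUexp} applies. If $\Delta^2=o(h)$, it gives, uniformly in $x$,
\[
\PP(\widetilde Q_n\le x)-\PP(\N\le x)=\tfrac h4(3+2x^2)\phi(x)+o(h).
\]
The main term is largest at $x^2=1/2$, which yields the limit.
\end{proof}

\subsection{Approximate maximum likelihood estimators}

Let
\[
\widehat\theta_n=-\frac1{S_n}\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}}),\qquad \bar\theta_n=\frac{T-X_T^2}{2S_n},
\]
and define $\widehat Q_n$ and $\bar Q_n$ in the same way as $\widetilde Q_n$. Kolmogorov bounds with logarithmic factors appear in \cite{BB}. They were improved in \cite{EA} to
\begin{itemize}
\item $C\max(T^{-1/2},\sqrt\Delta,\sqrt T\Delta)$ for $\widehat Q_n$, when $\sqrt T\Delta\to0$;
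\item $C\max(T^{-1/2},\Delta^2)$ for $\bar Q_n$.
\end{itemize}
Since $\sqrt\Delta$ is the geometric mean of $T^{-1/2}$ and $\sqrt T\Delta$, the next theorem shows that both rates are exact and that they hold in total variation.

\begin{theorem}
{\rm(i)} If $\sqrt T\Delta\to0$, then
\[
d_{Kol}(\widehat Q_n,\N)\asymp d_{TV}(\widehat Q_n,\N)\asymp T^{-1/2}+\sqrt T\Delta .
\]
If $T\Delta\to0$, then $\sqrt T\,d_{Kol}(\widehat Q_n,\N)\to(\pi e\theta)^{-1/2}$.

{\rm(ii)} We have $d_{Kol}(\bar Q_n,\N)\asymp d_{TV}(\bar Q_n,\N)\asymp T^{-1/2}+\Delta^2$. If $\sqrt T\Delta^2\to0$, then $\sqrt T\,d_{Kol}(\bar Q_n,\N)\to(\pi e\theta)^{-1/2}$.
\end{theorem}

\begin{proof}
In both cases $S=S_n$. For (i), we have $Y=(\Lambda_n+\vartheta S_n)/\theta$ with $\vartheta=\theta-(1-\varrho)/\Delta\sim\theta^2\Delta/2$. By Lemma \ref{OU} we may take $\eta_n=1/T+\Delta$, and
\[
a=\frac\vartheta{\theta h}\asymp\sqrt T\Delta,\qquad s-1=O(\eta_n).
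\]
Thus $r_n\asymp h+\sqrt T\Delta$ and $\eta_n=o(r_n)$.

For (ii), we have $Y=S_n+(X_T^2-T)/(2\theta)$ and $\eta_n=1/T$. Since $\E X_T^2\to1/(2\theta)$, Lemma \ref{OU} gives $a=o(h)$ and \eqref{s}. Thus $r_n\asymp h+\Delta^2$.

Both rates now follow from \eqref{OUexp}. Under the additional conditions on $\Delta$, we have $|a|+|s-1|=o(h)$. The difference of the distribution functions is then $\frac h2(1+x^2)\phi(x)+o(h)$, uniformly in $x$. The maximum of the main term is $h\phi(1)=(\pi e\theta T)^{-1/2}$.
\end{proof}

\end{document}
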